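# Conservative Variational Credible Sets for Penalized Regression with Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variational bound of Takeuchi, Yoshida and Kawahara for regression with a submodular penalty is the partition function of a Gaussian centered at the maximum a posteriori (MAP) estimate. The bound can be off by a factor exponential in the dimension $p$. We ask whether the credible sets of this Gaussian can nevertheless be trusted. For orthonormal designs we prove that they can: the posterior deviation from the MAP estimate is stochastically majorized by the variational deviation. Hence every convex credible set with the appropriate permutation symmetry is conservative, for all data and all penalty strengths, and the posterior mean is within $\sqrt{2\log 2p}$ noise standard deviations of the MAP estimate in each coordinate. The comparison is sharp, and it depends on submodularity. If fused Lasso terms are combined with copies of any fixed convex, positively homogeneous penalty, the worst gap between mean and mode is $(1+o(1))\sqrt{2\log p}$ when that penalty is the Lovász extension of a bisubmodular function, and $\Theta(\sqrt p)$ otherwise. Finally, we give a bound for arbitrary designs and a lower bound for Lasso that nearly matches it.

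## 1 INTRODUCTION

Many structured penalties, including Lasso, generalized fused Lasso and $\ell_1/\ell_\infty$ group Lasso, arise from submodular functions [1]. This structure gives fast algorithms for the penalized estimate. In the Bayesian reading that estimate is only the mode of a posterior, and one also wants the posterior mean and error bars. These usually require sampling, and the mean can differ qualitatively from the mode [10].

Takeuchi, Yoshida and Kawahara [20] proposed to replace the Lovász extension by its best linear minorant. This bounds the partition function $\mathcal Z$ by a Gaussian integral $\overline{\mathcal Z}$, computable from one MAP problem. The scheme also determines a Gaussian approximation $Q$ of the posterior $\Pi$. A guarantee on $\overline{\mathcal Z}/\mathcal Z$ yields $\Pi\le(\overline{\mathcal Z}/\mathcal Z)Q$, but this ratio is exponential in $p$ already for Lasso. It therefore says nothing about a set of $Q$-probability $0.95$.

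In this paper, we ask whether such a set has posterior probability at least $0.95$, and whether submodularity matters for the answer. We obtain three results. All probabilities are taken with the data fixed.

- For orthonormal designs, the answer is yes for every convex set that is invariant under signed permutations about the MAP estimate. This follows from an almost sure majorization (Theorem 3.1).
- Adding any convex, positively homogeneous term that is not bisubmodular can drive the posterior probability of the variational band to zero, even if the band is widened to order $\sqrt p$ (Theorem 5.1).
- For arbitrary designs, the sup-norm spread of the posterior is controlled by the sup-norm stability of the MAP estimate. For Lasso with well-conditioned Gram matrices of bounded row sums, this is tight up to logarithmic factors (Theorems 6.1 and 6.2).

Several earlier results are close to ours. At unit noise level, the mean and mode are at Euclidean distance at most $\sqrt p$ for every convex penalty [5, 6]. As far as we know, this was also the best sup-norm bound uniform in the penalty, even for total variation. Cui, Liu and Tong [4] compare marginals under diagonal dominance, but their bound is proportional to a difference of scores, which here scales with the penalty strength. Pereyra [15] constructs a conservative credible region from the MAP value. It is a sublevel set of the objective rather than a coordinatewise band. Hargé's convex comparison [8] is centered at the unknown *mean*, and the Gaussian correlation inequalities of Royen [18] and Nakamura and Tsuji [13] require symmetry or a condition on barycenters. Without centering, a correlation inequality is known for Euclidean balls [9]. Theorem 5.1 shows that log-concavity alone cannot extend it to cubes.

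Section 2 sets up the variational posterior. Section 3 proves the majorization, and Section 4 derives its consequences and its sharpness. Section 5 proves the dichotomy. Section 6 treats general designs and kernels, and Section 7 concludes.

**Notation and Preliminaries** We write $e_i$ for the unit vectors, $t_+=\max\{t,0\}$, and $u^\downarrow$ for the decreasing rearrangement of $u$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The vector $G$ is standard Gaussian in $\mathbb R^p$, with law $\gamma$.

A *regularizer* is a finite, convex, positively homogeneous function $r$. Thus $r(w)=\max_{g\in P(r)}g^\top w$ for a compact convex set $P(r)$, and $\partial r(w)$ is the set of maximizers. Let

$$R_{\mathsf A}=\{e_i-e_j:i<j\},\qquad R_{\mathsf B}=\{e_i\pm e_j:i<j\}\cup\{e_1,\dots,e_p\}.$$

For either set $R$, the hyperplanes $\alpha^\perp$ with $\alpha\in R$ cut $\mathbb R^p$ into open *chambers*. A regularizer has *type* $\mathsf A$ or $\mathsf B$ if it is linear on each of the corresponding chambers. The regularizers of type $\mathsf A$ are the Lovász extensions of submodular functions [1]. The larger class of type $\mathsf B$ consists of the Lovász extensions of bisubmodular functions [17].

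Each type has a *majorization* preorder. We write $u\prec v$ if $u$ lies in the convex hull of the permutations of $v$ (type $\mathsf A$) or of its signed permutations (type $\mathsf B$). Let $s_k(u)$ be the sum of the $k$ largest entries of $u$ (type $\mathsf A$) or of $|u|$ (type $\mathsf B$). Then $u\prec v$ if and only if $s_k(u)\le s_k(v)$ for all $k$, with equality at $k=p$ in type $\mathsf A$. A function $\Phi$ is *monotone* if $u\prec v$ implies $\Phi(u)\le\Phi(v)$.

Each type also has a closed convex cone of matrices,

$$\mathcal C=\Big\{\sum_{\alpha\in R}c_\alpha\alpha\alpha^\top:c_\alpha\ge0\Big\}.$$

It consists of the weighted graph Laplacians in type $\mathsf A$, and of the symmetric matrices $\Omega$ with $\Omega_{ii}\ge\sum_{j\ne i}|\Omega_{ij}|$ in type $\mathsf B$.

We use two classical facts.

- *Strassen's theorem* [19]. If $\mathbb E\Phi(U)\le\mathbb E\Phi(U')$ for all bounded Borel functions that are monotone for a closed preorder $\prec$, then $U$ and $U'$ can be coupled so that $U\prec U'$ almost surely.
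- *The Brascamp–Lieb inequality* [3]. If $U$ has law proportional to $e^{-V}\gamma$ with $V$ convex, then each coordinate of $U$ has variance at most one.

## 2 THE VARIATIONAL POSTERIOR

We absorb the penalty strength into $r$. The posterior in [20] is then

$$\Pi(dw)=\frac1{\mathcal Z}\exp\Big(-\frac12w^\top Mw+b^\top w-r(w)\Big)dw, \tag{1}$$

where $M=X^\top X/\sigma^2+\eta I$ is positive definite and $b=X^\top y/\sigma^2$. We have dropped a factor that cancels in $\overline{\mathcal Z}/\mathcal Z$. Let $W\sim\Pi$, let $m=\mathbb EW$, and let $\hat w=\hat w(b)$ be the MAP estimate.

Replacing $r(w)$ by $g^\top w$, with $g\in P(r)$, gives an upper bound on $\mathcal Z$ and the distribution $\mathcal N(M^{-1}(b-g),M^{-1})$. The best bound $\overline{\mathcal Z}$ is obtained by minimizing $(b-g)^\top M^{-1}(b-g)$. The optimality condition is $g\in\partial r(M^{-1}(b-g))$, so $g=b-M\hat w$. Hence the variational posterior is

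$$Q=\mathcal N(\hat w,M^{-1}).$$

The true deviation $U=W-\hat w$ has density proportional to

$$e^{-u^\top Mu/2-D(u)},\qquad D(u)=r(\hat w+u)-g^\top(\hat w+u). \tag{2}$$

The function $D$ is convex, Lipschitz and nonnegative, and $D(0)=0$. Every pair $(\hat w,g)$ with $g\in\partial r(\hat w)$ occurs, namely for $b=M\hat w+g$. We specify our examples through this pair.

When $M=I$, integration by parts gives

$$\mathbb E[U+\nabla D(U)]=0,\qquad \mathbb E\big[\|U\|_2^2+U^\top\nabla D(U)\big]=p. \tag{3}$$

Since $u^\top\nabla D(u)\ge D(u)$, we recover the known Euclidean bound in the form

$$\mathbb E\|U\|_2^2+\mathbb ED(U)\le p. \tag{4}$$

**Example Models** The model in [20] takes $r$ to be a Lovász extension $f$, which has type $\mathsf A$, or $f(|w|)$, which has type $\mathsf B$ for nondecreasing set functions. The first case includes fused and isotonic penalties on arbitrary graphs. The second includes Lasso and $\ell_1/\ell_\infty$ group Lasso with arbitrary overlaps. For denoising ($X=I$), and whenever $X^\top X$ is a multiple of $I$, we have $M=\tau^{-2}I$ for some $\tau>0$. In denoising, $\tau\le\sigma$.

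## 3 RELATION TO THE TRUE POSTERIOR

Fix one of the two types. The symbols $R$, $\prec$ and $\mathcal C$ refer to that type.

**Theorem 3.1.** *Let $r$ have the given type, and suppose that $M-\tau^{-2}I\in\mathcal C$. For every $b$, there is a coupling of $W\sim\Pi$ and $G$ such that*

$$W-\hat w\prec\tau G\quad\text{almost surely.}$$

When $M=\tau^{-2}I$, the vector $\hat w+\tau G$ has law $Q$. In type $\mathsf A$, the theorem then says that the posterior deviation is a random doubly stochastic average of the variational one.

The proof needs two lemmas. It interpolates along the Ornstein–Uhlenbeck semigroup

$$P_t\Phi(x)=\mathbb E\,\Phi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,G\big)$$

and controls the sign of an inner product of gradients, a method that goes back to Pitt [16]. The first lemma is a form of the known fact that convolution preserves Schur convexity and its analogues [7, 12].

**Lemma 3.2.** *If $\Phi$ is bounded, Borel and monotone, then $(\alpha^\top x)\,\alpha^\top\nabla P_t\Phi(x)\ge0$ for all $\alpha\in R$, $x\in\mathbb R^p$ and $t>0$.*

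*Proof.* Let $y\perp\alpha$ and $|s|\le|s'|$. The point $y+s\alpha$ lies between $y+s'\alpha$ and its reflection in $\alpha^\perp$. This reflection is a permutation, signed in type $\mathsf B$. Hence $\Phi(y+s\alpha)$ is a nondecreasing function of $|s|$.

A bounded function of this kind is a constant minus a nonnegative mixture of indicators of centered intervals. The convolution of such an indicator with a centered Gaussian is a nonincreasing function of $|s|$. Averaging also over the component of $G$ in $\alpha^\perp$, we find that $P_t\Phi(y+s\alpha)$ is a nondecreasing function of $|s|$. Differentiating in $s$ gives the claim. □

The sign condition in the next proof is related to the complete accretivity of Bénilan and Crandall [2], which gives comparison principles for deterministic flows.

**Lemma 3.3.** *Let $V$ be smooth with bounded Hessian. Suppose that $\nabla V(0)=0$ and that $\nabla^2V(x)\in\mathcal C$ for all $x$. If $U$ has law proportional to $e^{-V}\gamma$, then $\mathbb E\Phi(U)\le\mathbb E\Phi(G)$ for all bounded Borel monotone $\Phi$.*

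*Proof.* Since $\mathcal C$ is a closed convex cone, there are $c_\alpha(x)\ge0$ with

$$\nabla V(x)=\Big(\int_0^1\nabla^2V(sx)\,ds\Big)x=\sum_{\alpha\in R}c_\alpha(x)(\alpha^\top x)\alpha .$$

Lemma 3.2 now gives $\nabla V^\top\nabla P_t\Phi\ge0$ everywhere.

The derivatives of $P_t\Phi$ are bounded, locally uniformly in $t>0$. Moreover, $e^{-V}$ is bounded and $\nabla V$ grows at most linearly. We may therefore differentiate and integrate by parts:

$$\frac d{dt}\int P_t\Phi\,e^{-V}d\gamma=\int\big(\Delta P_t\Phi-x^\top\nabla P_t\Phi\big)e^{-V}d\gamma=\int\nabla V^\top\nabla P_t\Phi\;e^{-V}d\gamma\ge0 .$$

In $L^2(\gamma)$, the function $P_t\Phi$ tends to $\Phi$ as $t\to0$ and to $\mathbb E\Phi(G)$ as $t\to\infty$. Comparing the two limits proves the lemma. □

*Proof of Theorem 3.1.* By (2), $U/\tau$ has law proportional to $e^{-V}\gamma$, where

$$V(u)=\tfrac12u^\top(\tau^2M-I)u+D(\tau u)\ge0=V(0).$$

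The gradient of $r$ is constant on each chamber. When a facet contained in $\alpha^\perp$ is crossed in the direction $\alpha$, the gradient jumps by a multiple of $\alpha$, because $r$ is continuous. The multiple is nonnegative, because $r$ is convex. The distributional Hessian of $r$ is therefore $\sum_\alpha\alpha\alpha^\top\nu_\alpha$, where $\nu_\alpha$ has a bounded nonnegative density with respect to surface measure on $\alpha^\perp$.

Define $V_\varepsilon$ by convolving the term $D(\tau\,\cdot)$ with a smooth probability density supported in the ball of radius $\varepsilon$. Then $\nabla^2V_\varepsilon$ is bounded and takes values in $\mathcal C$. Since $D$ is Lipschitz, $\delta_\varepsilon=\sup|V_\varepsilon-V|$ tends to zero.

Let $x_\varepsilon$ minimize $\|u\|_2^2/2+V_\varepsilon(u)$. Comparison with $u=0$ gives $\|x_\varepsilon\|_2^2\le4\delta_\varepsilon$. The function

$$\tilde V_\varepsilon(u)=V_\varepsilon(x_\varepsilon+u)+x_\varepsilon^\top u$$

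satisfies the hypotheses of Lemma 3.3. The probability measure proportional to $e^{-\tilde V_\varepsilon}\gamma$ is the translate by $-x_\varepsilon$ of the one proportional to $e^{-V_\varepsilon}\gamma$. Its density thus converges pointwise to that of $U/\tau$, and the measures converge in total variation.

It follows that $\mathbb E\Phi(U/\tau)\le\mathbb E\Phi(G)$ for every bounded Borel monotone $\Phi$. Strassen's theorem supplies the coupling. □

## 4 APPROXIMATION GUARANTEES

Theorem 3.1 controls credible sets, the posterior mean and the variation of the error in the partition function. Put $\xi=\mathbb E[G^\downarrow]$ in type $\mathsf A$ and $\xi=\mathbb E[|G|^\downarrow]$ in type $\mathsf B$.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, the following hold.*

*(i) If $C$ is convex and invariant under permutations (signed permutations in type $\mathsf B$), then $\Pi(\hat w+C)\ge\Pr(\tau G\in C)$. For $M=\tau^{-2}I$, the right side equals $Q(\hat w+C)$. In particular,*

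$$\Pi\big(\|w-\hat w\|_\infty\le\tau t\big)\ge\Pr(|G_1|\le t)^p .$$

*(ii) We have $m-\hat w\prec\tau\xi$. The $k$-th largest entry of $|m-\hat w|$ is at most $\tau\sqrt{2\log(2p/k)}$.*

*(iii) The error $\mathcal E(b)=\log(\overline{\mathcal Z}/\mathcal Z)$ satisfies $|\mathcal E(b)-\mathcal E(b')|\le\tau\sqrt{2\log 2p}\,\|b-b'\|_1$.*

*Proof.* (i) Under the coupling, $\tau G\in C$ implies $U\in C$.

(ii) Each $s_k$ is convex, so $s_k(\mathbb EU)\le\mathbb Es_k(U)\le\tau\,\mathbb Es_k(G)=\tau s_k(\xi)$. In type $\mathsf A$ these are equalities for $k=p$. This proves the first claim.

For the second claim we may work in type $\mathsf B$, whose hypotheses are weaker. Jensen's inequality gives, for $\theta>0$,

$$\exp\big(\theta\,\mathbb Es_k(G)/k\big)\le\frac1k\sum_{i=1}^p\mathbb Ee^{\theta|G_i|}\le\frac{2p}k e^{\theta^2/2}.$$

Taking $\theta=\sqrt{2\log(2p/k)}$ shows that $\mathbb Es_k(G)/k\le\theta$. The $k$-th largest entry of $|m-\hat w|$ is at most $s_k(m-\hat w)/k$.

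(iii) We have $\nabla_b\log\mathcal Z=m$. By Theorem 4.1 of [20], $\log\overline{\mathcal Z}$ is the maximum of the exponent in (1) plus a constant independent of $b$. Thus $\nabla\mathcal E=\hat w-m$, and (ii) applies with $k=1$. □

The bounds do not depend on the set function, its scale or the data. For example, in total variation denoising on any weighted graph, the mean and mode differ by $t\tau$ or more on at most a fraction $2e^{-t^2/2}$ of the vertices. In type $\mathsf A$, the sets in (i) include the one-sided bands $\{\max_iu_i\le t\}$ and the simultaneous intervals for all differences $u_i-u_j$.

The comparison cannot be improved for any test function.

**Proposition 4.2.** *Let $M=I$. In each type there are models, indexed by $\lambda$, such that as $\lambda\to\infty$ we have $m-\hat w\to\xi$ and $\mathbb E\Phi(U)\to\mathbb E\Phi(G)$ for all bounded Borel monotone $\Phi$. In type $\mathsf A$ these models are fused Lasso on a path.*

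*Proof.* Take $r=\lambda\sum_{i<p}|w_i-w_{i+1}|$, $\hat w=0$ and $g=\lambda(e_1-e_p)$. Then $D(u)=2\lambda\sum_{i<p}(u_{i+1}-u_i)_+$. By dominated convergence, the law of $U$ tends in total variation to $\gamma$ conditioned on $u_1\ge\dots\ge u_p$, and the means converge. This limit is the law of $G^\downarrow$, and $\Phi(G^\downarrow)=\Phi(G)$.

In type $\mathsf B$, add $\lambda|w_p|$ to $r$ and take $g=\lambda e_1$. The limit is then the law of $|G|^\downarrow$. □

## 5 A DICHOTOMY FOR REGULARIZERS

The variational scheme makes sense for every regularizer, so one might expect submodularity to matter only for computation. We now show that it also decides accuracy. As in the classification of valued constraint languages [21], we fix one local term and consider all penalties that can be built from it.

Let $\rho:\mathbb R^k\to\mathbb R$ be any regularizer, polyhedral or not. Let $\mathcal R_p(\rho)$ consist of the nonnegative combinations of the functions $|w_i-w_j|$, $\rho(w_T)$ and $\rho(-w_T)$ on $\mathbb R^p$, where $T$ ranges over ordered $k$-tuples of distinct indices. With $M=I$, define

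$$\Gamma_\rho(p)=\sup\big\{\|m-\hat w\|_\infty:\ r\in\mathcal R_p(\rho),\ b\in\mathbb R^p\big\}.$$

**Theorem 5.1.** *If $\rho$ has type $\mathsf B$, then $\Gamma_\rho(p)=(1+o(1))\sqrt{2\log p}$. Otherwise, there is $c=c(\rho)>0$ such that, for all large $p$,*

$$c\sqrt p\le\Gamma_\rho(p)\le\sqrt p .$$

*In the second case, some model with only $O(\log p)$ copies of $\rho$ satisfies*

$$\Pi\big(\|w-\hat w\|_\infty\le c\sqrt p/2\big)\le\frac4{c^2p}.$$

The second case includes the $\ell_2$ group term $\sqrt{w_1^2+w_2^2}$, the trend filtering term $|w_1-2w_2+w_3|$ and the local term of isotropic total variation. The $\ell_\infty$ group term and anisotropic total variation belong to the first case.

The proof builds a lever from copies of $\rho$, so that moving one coordinate by a constant moves another by order $\sqrt p$. Fused Lasso terms then push on the first coordinate. We begin by extracting a linear constraint from $\rho$.

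**Lemma 5.2.** *Suppose that $\rho$ does not have type $\mathsf B$. Then there is $h\in P(\rho)$ such that the convex cone $N_h=\{x:\rho(x)=h^\top x\}$ spans a proper subspace $H$ of $\mathbb R^k$, and its relative interior contains a point $z$ for which $|z_1|,\dots,|z_k|$ are nonzero and distinct.*

*Proof.* There is a type $\mathsf B$ chamber $C$ on which $\rho$ is not linear. By homogeneity it is not affine on $C$, so it is not affine on some segment $[x,x']\subset C$.

The subgradients of $t\mapsto\rho(x+t(x'-x))$ at points of $(0,1)$ cover a nondegenerate interval. By the subdifferential chain rule, each has the form $h^\top(x'-x)$, where $h$ is a subgradient of $\rho$ at a point of the segment. Hence $N_h$ meets $C$ for uncountably many $h\in P(\rho)$.

On the interior of $N_h$ we have $\nabla\rho=h$. These interiors are therefore disjoint, and only countably many are nonempty. Choose $h$ so that $N_h$ meets $C$ and has empty interior. Since $C$ is open, it also meets the relative interior of $N_h$, and any point of this intersection serves as $z$. □

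**Lemma 5.3.** *Let $H$ and $z$ be as in Lemma 5.2. There is a constant $C_0$ with the following property. For each $\ell\ge2$, there are an index set $J$ and a family $\mathcal T$ of $k$-tuples of distinct elements of $J$, both of size at most $C_0\log\ell$, together with indices $i_0,i_1\in J$ and vectors $\hat w,v\in\mathbb R^J$, such that:*

*(a) $\hat w_T$ is a nonzero multiple of $z$ for each $T\in\mathcal T$;*

*(b) $v_T\in H$ for each $T\in\mathcal T$, and $v_{i_0}=0$, $v_{i_1}=1$, $\|v\|_1\le C_0\ell$;*

*(c) if $u_T\in H$ for each $T\in\mathcal T$, then $|u_{i_1}|\le|u_{i_0}|+2\|u\|_\infty/\ell$.*

*Proof.* Choose a nonzero $a\in H^\perp$ whose support $S$ is minimal. Since $a^\top z=0$ and $z$ has no zero entry, $|S|\ge2$. We call an index *private* if it occurs in only one tuple.

*Case $|S|=2$.* Relabel positions so that $S=\{1,2\}$ and $\theta=z_2/z_1$ satisfies $|\theta|>1$. Every $x\in H$ has $x_2=\theta x_1$. Let $q$ be the least integer with $|\theta|^q\ge\ell$.

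Take indices $j_0,\dots,j_q$. For $0\le n<q$, let $T_n$ have $j_n,j_{n+1}$ in its first two positions and private indices elsewhere. The assignments $\hat w_{T_n}=\theta^nz$ are consistent. Add an isolated index $i_0$ with $\hat w_{i_0}=0$, and put $i_1=j_0$ and $v=\hat w/z_1$.

Then (a) holds, and (b) follows by summing a geometric series. Part (c) follows from $u_{j_q}=\theta^qu_{j_0}$.

*Case $|S|\ge3$.* Relabel so that $1,2,3\in S$. Let $q$ be least with $2^q\ge\ell$, and let $\Lambda=\{0,1,2,4,\dots,2^q\}$. Take indices $(i,s)$ for $i\in\{1,2,3\}$ and $s\in\Lambda$.

For each pair $s,t\in\Lambda$ with $s+t\in\Lambda$, form a tuple $T_{s,t}$ beginning with $(1,s),(2,t),(3,s+t)$. Each remaining position of $S$ holds an index common to all tuples, and each position outside $S$ holds a private index. The admissible pairs have $s=0$, $t=0$ or $s=t$, so there are $O(q)$ tuples. Every index occurs in just one position, so we may set $\hat w_T=z$ for all $T$.

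Let $i_0=(1,0)$ and $i_1=(1,1)$. Put

$$v_{(1,s)}=s,\qquad v_{(2,s)}=sa_1/a_2,\qquad v_{(3,s)}=-sa_1/a_3,$$

and put $v=0$ on the common indices. Then $a^\top v_T=0$ for each $T$, whatever the private entries are.

By minimality of $S$, the only vectors of $H^\perp$ supported in $S$ are the multiples of $a$. Hence $H$ projects onto the whole hyperplane $a^\perp$ of $\mathbb R^S$. A fixed linear right inverse of this projection supplies private entries with $v_{T_{s,t}}\in H$ and $\|v_{T_{s,t}}\|_1=O(s+t)$. Summing over the tuples proves (b).

For (c), let $d_i(s)=a_i(u_{(i,s)}-u_{(i,0)})$. Subtracting the equation $a^\top u_T=0$ for $T_{0,0}$ from the one for $T_{s,t}$ gives

$$d_1(s)+d_2(t)+d_3(s+t)=0 .$$

The pairs $(s,0)$ and $(0,s)$ show that $d_1=d_2=-d_3$. The pairs $(s,s)$ then show that $d_1(2s)=2d_1(s)$. Thus $u_{(1,2^q)}-u_{i_0}=2^q(u_{i_1}-u_{i_0})$, which implies (c). □

*Proof of Theorem 5.1.* If $\rho$ has type $\mathsf B$, so does every member of $\mathcal R_p(\rho)$. Corollary 4.1 and Proposition 4.2 give

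$$\mathbb E\max_iG_i\le\Gamma_\rho(p)\le\sqrt{2\log2p},$$

and both ends are asymptotic to $\sqrt{2\log p}$. For every $\rho$, the bound $\Gamma_\rho(p)\le\sqrt p$ follows from (4). It remains to construct a model when $\rho$ does not have type $\mathsf B$.

*The model.* Apply Lemma 5.3 with $\ell=\sqrt p$, and let $n=\lfloor p/3\rfloor$. For large $p$ we can place $J$ and two further sets $J_0,J_1$, each of size $n$, disjointly in $\{1,\dots,p\}$. Extend $v$ by zero. Extend $\hat w$ by the value $\hat w_{i_0}$ on $J_0$, by $\hat w_{i_1}$ on $J_1$, and by zero elsewhere.

Let $\epsilon_T$ be the sign of the multiple in (a). The point $z$ lies in the relative interior of the cone $N_h$, and $v_T\in H$. After multiplying $\hat w$ by a large positive number, we may therefore assume that

$$\epsilon_T(\hat w_T+p\,v_T)\in N_h\quad\text{for all }T\in\mathcal T. \tag{5}$$

Consider the regularizer

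$$r(w)=\lambda\sum_{T\in\mathcal T}\rho(\epsilon_Tw_T)+\lambda\sum_{j\in J_0}|w_j-w_{i_0}|+\frac12\sum_{j\in J_1}|w_j-w_{i_1}| .$$

Choose $g\in\partial r(\hat w)$ term by term. Use $\lambda\epsilon_Th$ on the coordinates $T$ in the first sum, zero in the second, and $(e_{i_1}-e_j)/2$ in the third. Writing $\rho_h(x)=\rho(x)-h^\top x$, we obtain $D=\lambda D_0+D_1$ with

$$D_0(u)=\sum_{T}\rho_h\big(\epsilon_T(\hat w_T+u_T)\big)+\sum_{j\in J_0}|u_j-u_{i_0}|,\qquad D_1(u)=\sum_{j\in J_1}(u_j-u_{i_1})_+ .$$

Both functions are convex and nonnegative and vanish at zero. By (5), $D_0(pv)=0$.

*The coordinate $i_1$ stays bounded.* By (4) and Jensen's inequality, $\|\mathbb EU\|_2\le\sqrt p$ and $D_0(\mathbb EU)\le p/\lambda$. Along some sequence $\lambda\to\infty$, the means therefore converge to a vector $d$ with $\|d\|_2\le\sqrt p$ and $D_0(d)=0$.

The latter equation forces $d_T\in H$ for all $T$, and $d_j=d_{i_0}$ on $J_0$. Thus $(n+1)d_{i_0}^2\le p$, and (c) gives $|d_{i_1}|\le\sqrt3+2<4$. Fix a $\lambda$ for which $|\mathbb EU_{i_1}|\le4$. The Brascamp–Lieb and Chebyshev inequalities give $\Pr(|U_{i_1}|\le6)\ge3/4$.

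Given $U_{i_1}=s$, each $U_j$ with $j\in J_1$ has density proportional to $\exp(-t^2/2-(t-s)_+)$. The conditional probability that $U_j>s$ is positive and continuous in $s$. Hence there is an absolute constant $c_1>0$ with

$$\Pr(U_j>U_{i_1})\ge c_1\quad\text{for all }j\in J_1. \tag{6}$$

*The mean moves along $v$.* Convexity and $D_0(pv)=0\le D_0(u)$ imply $p\,v^\top\nabla D_0(u)\le u^\top\nabla D_0(u)$. Since $u^\top\nabla D_1(u)\ge0$, the second identity in (3) gives $\lambda\,\mathbb E[U^\top\nabla D_0(U)]\le p$. Therefore $\lambda\,\mathbb E[v^\top\nabla D_0(U)]\le1$.

Also, $-v^\top\nabla D_1(u)$ is the number of $j\in J_1$ with $u_j>u_{i_1}$. The first identity in (3), together with (6), now yields

$$v^\top\mathbb EU=-\lambda\,\mathbb E[v^\top\nabla D_0(U)]-\mathbb E[v^\top\nabla D_1(U)]\ge c_1n-1 .$$

Since $\|v\|_1\le C_0\sqrt p$, some coordinate satisfies $|\mathbb EU_i|\ge c\sqrt p$, with $c=c_1/(4C_0)$ and $p$ large. This coordinate has variance at most one, so Chebyshev's inequality gives the last assertion. □

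## 6 EXTENSION TO GENERAL DESIGNS AND KERNELS

### 6.1 GENERAL CASE

Now let $M$ be any positive-definite matrix. This includes the kernel model of [20], where $M=K^\top K/\sigma^2+\eta K$ and $b=K^\top y/\sigma^2$ for a positive-definite kernel matrix $K$. Let $\kappa$ be the Lipschitz constant of $b\mapsto\hat w(b)$ from $\ell_\infty$ to $\ell_\infty$. It depends only on the optimization problem.

**Theorem 6.1.** *Let $r$ have type $\mathsf A$ or $\mathsf B$, let $L\ge\|M\|_\infty$, and put $\Sigma=LI-M$. There are jointly defined vectors $W\sim\Pi$ and $U'$, and possibly dependent standard Gaussian vectors $G$ and $G'$, such that almost surely*

$$W=\hat w\big(b+\Sigma U'+\Sigma^{1/2}G'\big)+U',\qquad U'\prec G/\sqrt L. \tag{7}$$

*Consequently, $\mathbb E\|W-\hat w(b)\|_\infty\le4\kappa\sqrt{2L\log2p}$, and for $t>0$,*

$$\Pi\big(\|w-\hat w(b)\|_\infty>4\kappa\sqrt L\,t\big)\le2p\,e^{-t^2/2}.$$

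For Gaussian posteriors, a draw is the MAP estimate for randomly perturbed data [14]. Identity (7) is an analogue for submodular penalties, although it is a coupling and not a sampling algorithm. The auxiliary variable in the proof is a standard device for decoupling quadratic terms in Gibbs sampling [11].

*Proof.* The eigenvalues of $M$ are at most $\|M\|_\infty$, so $\Sigma\succeq0$. Take $G'$ independent of $W$ and set $\zeta=\Sigma^{1/2}W+G'$. Given $\zeta$, the law of $W$ is (1) with $LI$ in place of $M$ and $b+\Sigma^{1/2}\zeta$ in place of $b$.

Let $w_\zeta$ be the mode of this conditional law, and put $U'=W-w_\zeta$. Apply Theorem 3.1 conditionally, average over $\zeta$, and use Strassen's theorem. On an enlarged probability space we obtain $G$ with $U'\prec G/\sqrt L$.

The mode satisfies $b+\Sigma^{1/2}\zeta-Lw_\zeta\in\partial r(w_\zeta)$. Substituting $\zeta=\Sigma^{1/2}(w_\zeta+U')+G'$ gives

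$$b+\Sigma U'+\Sigma^{1/2}G'-Mw_\zeta\in\partial r(w_\zeta).$$

This is the optimality condition of the original MAP problem with the perturbed data, which proves (7).

The difference $\hat w(b)-M^{-1}b$ is bounded in $b$, so $\kappa\ge\|M^{-1}\|_\infty\ge1/L$. Since $\|\Sigma\|_\infty\le2L$, identity (7) implies

$$\|W-\hat w(b)\|_\infty\le3\kappa\sqrt L\,\|G\|_\infty+\kappa\|\Sigma^{1/2}G'\|_\infty .$$

The coordinates of $\Sigma^{1/2}G'$ have variance at most $L$. The two bounds follow from the usual estimate for Gaussian maxima and from a union bound with $\Pr(|G_1|>t)\le e^{-t^2/2}$. □

### 6.2 THE CASE OF LASSO

For Lasso the dependence on the design is explicit and nearly optimal. Define

$$\kappa_1=\max_{S\ne\emptyset}\|(M_{SS})^{-1}\|_\infty ,$$

and let $\Gamma(M)$ be the supremum of $\|m-\hat w\|_\infty$ over $b\in\mathbb R^p$ and $r=\lambda\|\cdot\|_1$ with $\lambda>0$.

**Theorem 6.2.** *If $\mu I\preceq M\preceq LI$ with $\mu>0$, then*

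$$\sqrt{\frac\mu{2\pi}}\;e^{-L^2/(2\mu^2)}\,\frac{\kappa_1}{\log(ep)}\le\Gamma(M)\le4\kappa_1\sqrt{2\|M\|_\infty\log2p}.$$

*Proof.* The map $\hat w(b)$ is continuous and piecewise affine. Each piece equals $(M_{SS})^{-1}(b_S-\lambda s)$ on some set $S$, for a sign vector $s$, and vanishes off $S$. Hence $\kappa\le\kappa_1$, and Theorem 6.1 gives the upper bound.

For the lower bound, choose $S$ and $i\in S$ so that row $i$ of $(M_{SS})^{-1}$, denoted $a$, has $\|a\|_1=\kappa_1$. Since $\sum_{k\le p}1/k\le\log(ep)$, there is $k\ge1$ for which the set $J$ of the $k$ largest entries of $|a|$ satisfies

$$|a_j|\ge\frac{\kappa_1}{k\log(ep)}\quad\text{for all }j\in J. \tag{8}$$

Let $s_j$ be the sign of $a_j$. Take $(\hat w_j,g_j)$ to be $(0,0)$ off $S$, $(0,\lambda s_j)$ on $J$, and $(\lambda,\lambda)$ on $S\setminus J$. Then

$$D(u)=\lambda\sum_{j\notin S}|u_j|+2\lambda\sum_{j\in J}(-s_ju_j)_++2\lambda\sum_{j\in S\setminus J}(-\lambda-u_j)_+ .$$

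Substitute $u_j=t_j/\lambda$ off $S$. The unnormalized density (2) is then dominated by $\exp(-\mu\|u_S\|_2^2/2-\|t\|_1)$. As $\lambda\to\infty$, we obtain $\mathbb EU_S\to\mathbb EY$, where $Y$ has law $\mathcal N(0,(M_{SS})^{-1})$ conditioned on $s_jY_j\ge0$ for all $j\in J$.

Let $\pi_j$ be the density of $s_jY_j$ at $0^+$. By integration by parts, $\mathbb E(M_{SS}Y)_j$ equals $s_j\pi_j$ on $J$ and zero on $S\setminus J$. Therefore

$$\mathbb EY_i=a^\top\mathbb E[M_{SS}Y]=\sum_{j\in J}|a_j|\pi_j . \tag{9}$$

The vector $\tilde Y=(s_jY_j)_{j\in J}$ has density proportional to $e^{-y^\top\Omega y/2}$ on the positive orthant. Up to signs, $\Omega^{-1}$ is a principal submatrix of $(M_{SS})^{-1}$, so $\mu I\preceq\Omega\preceq LI$. The orthant is a cone, so scaling gives $\mathbb E[\tilde Y^\top\Omega\tilde Y]=k$. Hence $\beta=(\operatorname{diag}\Omega-\Omega)\tilde Y$ satisfies $\mathbb E\|\beta\|_2^2\le L^2k/\mu$.

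Given the other coordinates, the density of $\tilde Y_j$ at $0^+$ is

$$\Big(\int_0^\infty e^{-\Omega_{jj}t^2/2+\beta_jt}\,dt\Big)^{-1}\ge\sqrt{\frac\mu{2\pi}}\,e^{-\beta_j^2/(2\mu)} .$$

Taking expectations, averaging over $j$ and applying Jensen's inequality, we get

$$\frac1k\sum_{j\in J}\pi_j\ge\sqrt{\frac\mu{2\pi}}\,e^{-L^2/(2\mu^2)} .$$

Together with (8) and (9), this proves the lower bound. □

**Banded designs:** Suppose that $M_{ij}=0$ for $|i-j|>q$, as in deconvolution with a finite filter. Expand $(M_{SS})^{-1}=L^{-1}\sum_{n\ge0}(I-M_{SS}/L)^n$. Each row of the $n$-th power has at most $2qn+1$ nonzero entries and Euclidean norm at most $(1-\mu/L)^n$. Thus $\kappa_1$ and $\|M\|_\infty$ are bounded in terms of $q$, $\mu$ and $L$, and $\Gamma(M)=O(\sqrt{\log p})$ without diagonal dominance.

**Conditioning alone is not enough:** Let $M$ have unit diagonal, entries $M_{1j}=M_{j1}=-1/(2\sqrt{p-1})$ for $j>1$, and zeros elsewhere. Its eigenvalues lie in $[1/2,3/2]$. However, $(M^{-1})_{1j}=2/(3\sqrt{p-1})$ for $j>1$, so $\Gamma(M)$ is at least of order $\sqrt p/\log p$.

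## 7 CONCLUSIONS

For orthonormal designs, the variational Gaussian stochastically majorizes the true posterior about the MAP estimate. One MAP computation therefore gives conservative simultaneous credible sets and a sharp bound on the posterior mean. Among convex, positively homogeneous terms used together with fused Lasso, exactly the bisubmodular Lovász extensions keep the gap between mean and mode at order $\sqrt{\log p}$. All others allow order $\sqrt p$. For general designs we bounded the gap through the stability of the MAP estimate. We proved a nearly matching lower bound only for Lasso, and the exact dependence on the design for other submodular penalties remains open.
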